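# Default Logic and Treewidth: A Double-Exponential Algorithm and a Conditionally Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Reiter's propositional default logic for theories of size $n$ whose semi-primal graph has treewidth $k$. Fichte, Hecher and Schindler decide the existence of a consistent stable extension (Ext) in time linear in $n$ and triple exponential in $k$. We give a deterministic algorithm that runs in time $2^{O(k2^k)}\cdot n$. It also counts the extensions in time $2^{O(k2^k)}\cdot n^2$, and it enumerates their sets of generating defaults with delay $O(n)$ after $2^{O(k2^k)}\cdot n$ preprocessing. The exponent is optimal up to a constant factor unless $\mathrm{FPT}=\mathrm{W}[1]$: under this assumption, Ext cannot be decided in time $2^{o(k2^k)}\cdot n^{O(1)}$, where little-o is meant in the effective sense.

## 1 Introduction

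In *default logic* [20], a rule $\frac{p\,:\,j}{c}$ allows a reasoner to conclude $c$ once $p$ has been derived, provided that $j$ is consistent with everything she finally believes. The belief sets that reproduce themselves under such rules are the *stable extensions*. Each is represented by the set of rules that generate it, called a *stable default set*. We study the problems of deciding whether such a set exists (Ext), computing one (CompSE), counting them (#SE), and enumerating them (EnumSE). Already Ext is $\Sigma_2^p$-complete [10].

Meier et al. [17] used Courcelle's theorem to show that Ext is tractable on theories of bounded treewidth. Fichte, Hecher and Schindler [8] gave an explicit dynamic programming algorithm, which runs in time
$$O\big(2^{2^{2^{k+4}}}\cdot\|S(D)\|\big),$$
where $k$ is the treewidth of the semi-primal graph $S(D)$ of the theory $D$. Their bounds for counting and enumeration are triple exponential as well. They asked whether these bounds can be improved, and to our knowledge they are still the best known. Several other problems on the second level of the polynomial hierarchy have double-exponential algorithms [14].

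*Contributions.* We remove one exponential from all four bounds of [8] (Theorems 1 and 2).

| Problem | Dependence on $k$ in [8] | This paper |
|---|---|---|
| Ext, CompSE | triple exponential | $2^{O(k2^k)}\,n$ |
| #SE | triple exponential | $2^{O(k2^k)}\,n^2$ |
| EnumSE, preprocessing for linear delay | triple exponential | $2^{O(k2^k)}\,n$ |

We then show that the exponent cannot be reduced to effective $o(k2^k)$ unless $\mathrm{FPT}=\mathrm{W}[1]$, even for pathwidth (Theorem 3). In particular, this assumption excludes time $2^{O(2^k)}n^{O(1)}$. We also obtain double-exponential bounds for a graph representation that permits formulas with arbitrarily many variables (Corollary 1).

*Related work.* Ben-Eliyahu and Dechter [2] translated default theories into classical logic, with an exponential blow-up in general, and applied constraint techniques to the result. Normal logic programs of treewidth $w$ can be decided in time $2^{O(w\log w)}n^{O(1)}$ by storing derivation orders [7]. Hecher [11, 12] proved matching lower bounds under the Exponential Time Hypothesis (ETH). In default logic, however, deriving a single prerequisite is an entailment problem over the whole theory.

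Our algorithm adapts two classical ideas. The first is that local consistency on a join tree implies global consistency [1, 6]. The second is that of crossing sequences [13, 19]. Our lower bound combines the encoding of choices by orders [4, 11, 16] with binary addressing, as in [15]. We base it on $\mathrm{FPT}\ne\mathrm{W}[1]$, following Cai and Juedes [5] and Molter [18]. This assumption is implied by ETH, and it is not contradicted by the recently reported subexponential algorithms for 3-Sat (see [18]).

## 2 Default Logic

A *default* $d=\frac{\alpha(d)\,:\,\beta(d)}{\gamma(d)}$ consists of three propositional formulas, its *prerequisite*, *justification* and *conclusion*. As in [8], a *default theory* $D$ is a finite set of defaults, and a fact $w$ is written as $\frac{\top:\top}{w}$. We let $n=\|D\|$ be the total length of $D$.

For a set $\mathcal E$ of formulas, let $\Gamma(\mathcal E)$ be the least deductively closed set that contains $\gamma(d)$ whenever it contains $\alpha(d)$ and $\neg\beta(d)\notin\mathcal E$. A *stable extension* is a fixed point of $\Gamma$.

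For $S\subseteq D$ put
$$E(S)=\{\gamma(d)\mid d\in S\},\qquad \mathrm{Jus}(S)=\{d\in D\mid E(S)\cup\{\beta(d)\}\text{ is satisfiable}\}.$$
For $J\subseteq D$, call $S$ *$J$-closed* if it contains every $d\in J$ with $E(S)\models\alpha(d)$. There is a least $J$-closed set $\mathrm{Gen}(J)\subseteq J$. It arises from $\emptyset$ by repeatedly adding a default of $J$ whose prerequisite follows from the conclusions collected so far.

**Definition 1.** A set $S\subseteq D$ is a *stable default set* if $S=\mathrm{Gen}(\mathrm{Jus}(S))$.

This is equivalent to [8, Definition 2], whose two conditions say that $S$ is $\mathrm{Jus}(S)$-closed and that no proper subset of $S$ is.

If $S$ is stable, then $E(S)$ is satisfiable. Otherwise $\mathrm{Jus}(S)=\emptyset$ and hence $S=\emptyset$, a contradiction. The consistent stable extensions are exactly the deductive closures of the sets $E(S)$ with $S$ stable ([20], [8, Lemma 1]). This correspondence is one-to-one, because the closure determines $\mathrm{Jus}(S)$.

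**Example 1.** Let $D$ consist of
$$d_1=\frac{a:\top}{b},\qquad d_2=\frac{b:\top}{a},\qquad d_3=\frac{\top:a}{a},\qquad d_4=\frac{\top:\neg a}{\neg a}.$$
Its stable default sets are $\{d_1,d_2,d_3\}$ and $\{d_4\}$. The defaults $d_1$ and $d_2$ support each other, but $\mathrm{Gen}(\{d_1,d_2\})=\emptyset$.

We write $[m]=\{1,\dots,m\}$, and logarithms have base 2. Running times refer to a random access machine with unit-cost pointer operations. Arithmetic on solution counts is charged by the bit.

## 3 Tree Decompositions and Local Reasoning

**Tree Decompositions.** A *tree decomposition* (TD) of a graph is a rooted tree $T$ with a *bag* $\chi(t)$ of vertices at each node $t$. Every vertex and every edge must be contained in some bag, and the nodes whose bags contain a given vertex must be connected in $T$. The *width* is $\max_t|\chi(t)|-1$. The *treewidth* is the least width of a TD. Requiring $T$ to be a path gives *path decompositions* and *pathwidth*.

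**Graph Representations.** The *semi-primal graph* $S(D)$ [8] has the variables and the defaults of $D$ as vertices. Each default is adjacent to its variables. Two variables are adjacent if they occur together in one prerequisite, one justification or one conclusion. In [8], the constants $\top,\bot$ are expressed with one extra variable. This changes the treewidth by at most one and affects none of our asymptotic bounds.

Let $k\ge1$ bound the treewidth of $S(D)$. We fix a TD of width at most $k$ with $O(n)$ nodes, each having at most two children. Let $X_t$ and $D_t$ be the sets of variables and of defaults in $\chi(t)$.

For $f\in\{\alpha,\beta,\gamma\}$ and $d\in D$, the set $\{d\}\cup\mathrm{Vars}(f(d))$ is a clique and so lies in some bag. Much as in [8], we assign the *label* $(f,d)$ to exactly one such node. We write $\delta(t)$ for the set of labels of $t$.

**Marks and Rules.** We now express $\mathrm{Gen}(J)$, including all of its entailment tests, as a single monotone marking process. Let
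$$Q_t=\{(t,\theta)\mid\theta\colon X_t\to\{0,1\}\}.$$
A *mark* is a default or an element of some $Q_t$. The mark $d$ says that $d$ has been applied. The mark $(t,\theta)$ says that $\theta$ has been refuted.

Given $J\subseteq D$, node $t$ has the following rules. A rule $P\Rightarrow x$ adds the mark $x$ once all marks in $P$ are present.

- **(R1)** For $(\gamma,d)\in\delta(t)$ and $(t,\theta)\in Q_t$ with $\theta\not\models\gamma(d)$:
$$\{d\}\Rightarrow(t,\theta).$$
- **(R2)** For $(\alpha,d)\in\delta(t)$ with $d\in J$:
$$\{(t,\theta)\in Q_t\mid\theta\not\models\alpha(d)\}\Rightarrow d.$$
- **(R3)** If $t$ has a parent $\hat t$, for $(s,s')\in\{(t,\hat t),(\hat t,t)\}$ and $(s,\theta)\in Q_s$:
$$\{(s',\eta)\in Q_{s'}\mid\eta\text{ agrees with }\theta\text{ on }X_s\cap X_{s'}\}\Rightarrow(s,\theta).$$

These rules depend only on $I=J\cap D_t$, and we denote them by $R_t(I)$. Let $L(J)$ be the least set of marks closed under the rules of all nodes. Statements marked with $\star$ are proved in full in the appendix.

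**Lemma 1 ($\star$).** *We have $L(J)\cap D=\mathrm{Gen}(J)$. Moreover, $(t,\theta)\in L(J)$ if and only if $\theta$ does not extend to a model of $E(\mathrm{Gen}(J))$.*

The rules of $t$ mention only marks in
$$Y_t=D_t\cup Q_t\cup Q_{\hat t},$$
where $Q_{\hat t}$ is omitted at the root. The marks that $t$ shares with its parent are
$$Z_t=Y_t\cap Y_{\hat t}=(D_t\cap D_{\hat t})\cup Q_{\hat t}.$$
At the root we put $Z_t=\emptyset$.

Let $z=2^{k+1}$. Since $|D_t|+|Q_t|\le k+1-|X_t|+2^{|X_t|}\le z$ for every $t$, we have $|Z_t|\le z$ and $|Y_t|\le2z$.

## 4 Computing Stable Default Sets

Seen from outside, the subtree rooted at $t$ is a function on subsets of $Z_t$: it receives some marks and returns the marks that follow from them. Storing this whole function would again give a triple-exponential bound.

Instead, we fix one deterministic way of computing $L(J)$, in which each node repeatedly queries its children, and we store only the queries that actually occur. Marks are never withdrawn, so the queries to a node form a chain. There are only $2^{O(z\log z)}$ chains. Because the computation is deterministic, every stable default set will be represented exactly once.

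**Definition 2.** A *transcript* at $t$ is a function $\sigma$ whose domain is a nonempty chain $A_1\subsetneq\dots\subsetneq A_r$ of subsets of $Z_t$ and which satisfies $\sigma(A_1)\subseteq\dots\subseteq\sigma(A_r)\subseteq Z_t$. A *row* at $t$ is a pair $(I,\sigma)$, where $I\subseteq D_t$ and $\sigma$ is a transcript at $t$.

The set $I$ is a guess of which defaults in the bag have a consistent justification. Listing 1 checks a row at $t$ against rows at its children.

**Listing 1: Replay.** The input is a node $t$, a row $(I,\sigma)$ at $t$, and a row $(I_c,\sigma_c)$ at each child $c$.

```
 1  reject if I ∩ D_c ≠ I_c ∩ D_t for some child c
 2  M := ∅
 3  for each A ∈ dom σ, in increasing order:
 4      M := M ∪ A
 5      repeat
 6          close M under R_t(I)
 7          for each child c, in a fixed order:
 8              query c with B := M ∩ Z_c; reject if B ∉ dom σ_c
 9              M := M ∪ σ_c(B)
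10      until a whole round leaves M unchanged
11      reject if M ∩ Z_t ≠ σ(A)
12  reject if, for some child c, a set in dom σ_c was never a query to c
13  for each (β,d) ∈ δ(t): reject unless
        d ∈ I  ⇔  some (t,θ) ∈ Q_t \ M has θ ⊨ β(d)
14  accept with output { d ∈ M ∩ D | (γ,d) ∈ δ(t) }
```

A *run* assigns a row to every node such that Replay accepts at every node. Its *output* is the union of the outputs at the nodes.

**Example 2.** For the theory of Example 1, take a root $t$ with bag $\{a,b,d_2,d_3,d_4\}$ and one child $c$ with bag $\{a,b,d_1\}$. Consider the guess $J=\{d_1,d_2,d_3\}$. The root marks $d_3$ and queries $c$ with $A_1=\{(t,\theta)\mid\theta\not\models a\}$. The child can now mark $d_1$, and it answers $A_2=\{(t,\theta)\mid\theta\not\models a\wedge b\}$. The root marks $d_2$ and queries $c$ with $A_2$, which yields nothing new. The transcript at $c$ is $A_1\mapsto A_2,\ A_2\mapsto A_2$.

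**Listing 2: DP.** The input is the labeled TD. The output is a table $\tau_t$ for each node.

```
1  for each node t, in post-order:
2      for each row u at t and each tuple (u_c) with u_c ∈ τ_c
       for all children c:
3          if Replay accepts u and (u_c):
4              put u into τ_t
5              store (u_c), with the output, as an origin of u
```

At a leaf, the only tuple of child rows is the empty one.

**Theorem 1 ($\star$).** *Mapping each run to its output is a bijection between the runs and the stable default sets of $D$. Moreover, $D$ has a consistent stable extension if and only if DP produces a nonempty table at the root.*

**Theorem 2 ($\star$).** *Let $D$ be a default theory of size $n$ whose semi-primal graph has treewidth at most $k$, where $k\geq 1$. Then:*

1. *Ext and CompSE can be solved in time $2^{O(k2^k)}\cdot n$.*
2. *#SE can be solved in time $2^{O(k2^k)}\cdot n^2$.*
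3. *After preprocessing in time $2^{O(k2^k)}\cdot n$, the stable default sets can be enumerated without repetition and with delay $O(n)$. The constant in the delay does not depend on $k$.*

The conclusion of [8] suggests passing to the *incidence graph*, which keeps only the edges between defaults and variables. For unrestricted formulas this loses tractability. The theory $\{\frac{\top:\varphi}{\bot}\}$ has a star as its incidence graph, and it has a stable default set exactly when $\varphi$ is unsatisfiable.

Formulas with many variables can be admitted if the graph records their syntax, in the spirit of [17]. Assume that all connectives have arity at most two. The *formula graph* has the defaults and all subformulas, including the variables, as vertices. It joins each default to its three formulas, and each subformula to its immediate subformulas.

**Corollary 1 ($\star$).** *If the formula graph has treewidth at most $k$, then Theorem 2 holds with $2^{2^{O(k)}}$ in place of $2^{O(k2^k)}$.*

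## 5 A Lower Bound

A transcript records an order on about $2^k$ assignments. We show that default theories can make use of that much information. The reduction starts from Clique and passes through the following problem.

> **Acyclic Selection.** The input consists of digraphs $G_1,\dots,G_m$ on a common vertex set $U$ and a nondecreasing surjection $i\colon[m]\to[r]$, which divides them into $r$ *groups*. Is there a set $C\subseteq[m]$ with $i(C)=[r]$ such that $\bigcup_{g\in C}G_g$ is acyclic?

**Lemma 2 ($\star$).** *Let $H$ be a graph with $\nu$ vertices and at least one edge, and let $2\le\kappa\le\nu$. Let $\ell\ge2$ be least with $\ell^\ell\ge\nu$. In polynomial time one can construct an instance of Acyclic Selection with $|U|\le2\kappa\ell$ that is solvable if and only if $H$ has a clique of size $\kappa$.*

**Lemma 3 ($\star$).** *From an instance of Acyclic Selection one can construct in polynomial time a default theory $D$ and a path decomposition of $S(D)$ of width at most $\lceil\log|U|\rceil+5$, such that $D$ has a stable default set if and only if the instance is solvable.*

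The next theorem excludes the exponent $o(k2^k)$ in the effective sense that is customary in parameterized complexity [9].

**Theorem 3.** *Assume $\mathrm{FPT}\ne\mathrm{W}[1]$, and let $\lambda\colon\mathbb N\to\mathbb N_{\ge1}$ be computable, nondecreasing and unbounded. Then no deterministic algorithm decides Ext in time*
$$2^{k2^k/\lambda(k)}\cdot n^{O(1)},$$
*where $k$ is the treewidth of $S(D)$. The same holds if $k$ is the width of a path decomposition of $S(D)$ supplied with the input.*

*Proof.* Suppose that such an algorithm exists. Given a nontrivial Clique instance $(H,\kappa)$, apply Lemmas 2 and 3. The resulting theory has size $\nu^{O(1)}$, and $k\le\log(\kappa\ell)+7$ under either meaning of $k$.

We have $\ell\log\ell\le3\log\nu$. This is clear for $\ell=2$, and for $\ell\ge3$ it follows from $(\ell-1)^{\ell-1}<\nu$. Hence
$$k2^k\le128\,\kappa\ell\,(\log\kappa+\log\ell+7)\le c_0\,\kappa^2\log\nu$$
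for an absolute integer constant $c_0$.

Let $k_0$ be least with $\lambda(k_0)\ge c_0\kappa^2$. It is computable from $\kappa$. If $k\ge k_0$, then $2^{k2^k/\lambda(k)}\le\nu$. Otherwise this factor is at most $2^{k_02^{k_0}}$. So Clique is decided in time $2^{k_02^{k_0}}\nu^{O(1)}$. Since Clique parameterized by $\kappa$ is $\mathrm{W}[1]$-complete [9], we obtain $\mathrm{FPT}=\mathrm{W}[1]$. ∎

## 6 Conclusion

For semi-primal treewidth $k$, stable default sets can be found, counted and enumerated with parameter dependence $2^{O(k2^k)}$. If $\mathrm{FPT}\ne\mathrm{W}[1]$, the exponent is optimal in the sense of Theorem 3, already for the decision problem. The factor $2^k$ is the number of assignments to a bag, and the additional factor $k$ accounts for the order in which they are refuted.

We have not determined the best constant in the exponent. Our method also relies on the uniqueness of the least closed set, so it does not cover the disjunctive defaults mentioned in [8].

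## A Proof of Correctness

*Proof of Lemma 1.* For $S\subseteq D$, let $N(S)$ be the set of pairs $(t,\theta)$ such that $\theta$ does not extend to a model of $E(S)$. Write $S^*=\mathrm{Gen}(J)$ and $L=L(J)$. We must show that $L=S^*\cup N(S^*)$.

The set $S^*\cup N(S^*)$ is closed under all rules:

- (R1) If $d\in S^*$, an assignment that falsifies $\gamma(d)$ does not extend to a model of $E(S^*)$.
- (R2) If no assignment to $X_t$ that falsifies $\alpha(d)$ extends to such a model, then $E(S^*)\models\alpha(d)$. As $d\in J$, we get $d\in S^*$.
- (R3) A model that extends $\theta$ restricts on $X_{s'}$ to an assignment $\eta$ that agrees with $\theta$. So if $(s,\theta)\notin N(S^*)$, then some premise is missing.

Hence $L\subseteq S^*\cup N(S^*)$.

For the converse, let $S=L\cap D$. We first show that $N(S)\subseteq L$. Take $(t,\theta)\notin L$, put $\theta_t=\theta$, and traverse $T$ outwards from $t$. If $(s,\theta_s)\notin L$ and $s'$ is an unvisited neighbor of $s$, then closure under (R3) yields some $(s',\theta_{s'})\notin L$ such that $\theta_{s'}$ agrees with $\theta_s$.

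The nodes containing a given variable are connected, so the assignments $\theta_s$ combine into one assignment that extends $\theta$. If $d\in S$ and $(\gamma,d)\in\delta(s)$, then $\theta_s\models\gamma(d)$ by closure under (R1). The combined assignment is therefore a model of $E(S)$, and $(t,\theta)\notin N(S)$.

Now let $d\in J$ with $E(S)\models\alpha(d)$. All premises of the rule (R2) for $d$ lie in $N(S)\subseteq L$, so $d\in S$. Thus $S$ is $J$-closed and $S^*\subseteq S$. Together with the first inclusion, this gives $S=S^*$ and $L=S^*\cup N(S^*)$. ∎

**Ideal executions.** For the next two lemmas, fix $J\subseteq D$ and use $I=J\cap D_t$ at every node $t$.

Let $V_t$ be the union of the sets $Y_s$ over the subtree rooted at $t$. For every mark, the nodes $s$ for which $Y_s$ contains it are connected in $T$. For a default this is a property of the TD, and a mark of $Q_s$ occurs exactly at $s$ and its children. Consequently, if $c$ is a child of $t$ and $c'$ is another child, then
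$$V_c\cap Y_t=Z_c\qquad\text{and}\qquad V_c\cap V_{c'}\subseteq Z_c\cap Z_{c'}.\tag{1}$$

For $A\subseteq Z_t$, let $\mathrm{cl}_t(A)\subseteq V_t$ be the least superset of $A$ that is closed under the rules of all nodes in the subtree rooted at $t$.

Let $\mathcal A$ be a nonempty chain of subsets of $Z_t$. The *ideal execution* at $t$ on $\mathcal A$ performs lines 2–10 of Replay with $\mathcal A$ in place of $\operatorname{dom}\sigma$. It never rejects, and it answers each query $B$ to a child $c$ by $\mathrm{cl}_c(B)\cap Z_c$. It terminates, because $M$ only grows and stays within $Y_t$.

**Lemma 4.** *In an ideal execution at $t$, when the repeat loop for $A\in\mathcal A$ ends, we have*
$$M=\mathrm{cl}_t(A)\cap Y_t,\qquad \mathrm{cl}_c(M\cap Z_c)=\mathrm{cl}_t(A)\cap V_c\quad\text{for every child }c.$$

*Proof.* All earlier members of $\mathcal A$ are subsets of $A$. Hence every step so far has preserved $M\subseteq\mathrm{cl}_t(A)$. Put
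$$K_c=\mathrm{cl}_c(M\cap Z_c),\qquad K=M\cup\bigcup_cK_c.$$
Then $A\subseteq K\subseteq\mathrm{cl}_t(A)$.

The last round changed nothing. So $M$ is closed under the rules of $t$, and $K_c\cap Z_c\subseteq M$ for each child $c$. By (1), it follows that $K\cap Y_t=M$. Also by (1), both $M\cap V_c$ and $K_{c'}\cap V_c$, for $c'\ne c$, are contained in $M\cap Z_c\subseteq K_c$. Hence $K\cap V_c=K_c$.

The rules of $t$ mention only marks in $Y_t$, and the rules in the subtree of $c$ mention only marks in $V_c$. Thus $K$ is closed under all of these rules, and $K=\mathrm{cl}_t(A)$. Both claims follow. ∎

**Lemma 5.** *There is exactly one family $(\sigma_t)_{t\in T}$ of transcripts for which lines 2–12 of Replay reject at no node. For this family, the final value of $M$ at each node $t$ is $L(J)\cap Y_t$.*

*Proof.* *Existence.* Define chains $\mathcal A_t$ from the root downwards. At the root take $\{\emptyset\}$. For a child $c$ of $t$, let $\mathcal A_c$ be the set of queries to $c$ in the ideal execution at $t$ on $\mathcal A_t$. This is a nonempty chain, since at least one round takes place and $M$ only grows.

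Put $\sigma_t^*(A)=\mathrm{cl}_t(A)\cap Z_t$ for $A\in\mathcal A_t$. As $\mathrm{cl}_t$ is monotone, $\sigma_t^*$ is a transcript. With these transcripts, Replay follows the ideal execution. Lines 8 and 12 pass by the definition of $\mathcal A_c$, and line 11 passes by Lemma 4.

*Uniqueness.* Let $(\sigma_t)$ be any family that passes. We first show, from the leaves upwards, that
$$\sigma_t(A)=\mathrm{cl}_t(A)\cap Z_t\quad\text{for all }A\in\operatorname{dom}\sigma_t.$$
If this holds for all children of $t$, then Replay at $t$ follows the ideal execution on $\operatorname{dom}\sigma_t$. Lemma 4 and line 11 then give the claim for $t$.

Next we show, from the root downwards, that $\operatorname{dom}\sigma_t=\mathcal A_t$. At the root this holds because $Z_t=\emptyset$. If it holds at $t$, then Replay at $t$ follows the ideal execution on $\mathcal A_t$. For each child $c$, line 8 gives $\mathcal A_c\subseteq\operatorname{dom}\sigma_c$, and line 12 gives the reverse inclusion. Hence $\sigma_t=\sigma_t^*$ for all $t$.

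*Final values.* Let $A_t$ be the largest member of $\mathcal A_t$. We claim that $\mathrm{cl}_t(A_t)=L(J)\cap V_t$. At the root this is the definition of $L(J)$.

Suppose that it holds at $t$, and let $M$ be the final value there. Lemma 4 gives $M=L(J)\cap Y_t$, as required. The last query to a child $c$ is $M\cap Z_c$, so $A_c=M\cap Z_c$. Lemma 4 then gives
$$\mathrm{cl}_c(A_c)=\mathrm{cl}_t(A_t)\cap V_c=L(J)\cap V_c,$$
which completes the induction. ∎

*Proof of Theorem 1.* The nodes containing a given default form a nonempty connected set. Hence a family $(I_t)$ passes line 1 everywhere if and only if there is a set $J\subseteq D$ with $I_t=J\cap D_t$ for all $t$. This $J$ is unique.

By Lemma 5, each $J$ has exactly one family of transcripts that passes lines 2–12, and then $M=L(J)\cap Y_t$ in lines 13 and 14. By Lemma 1, the right-hand side of the equivalence in line 13 says that $E(\mathrm{Gen}(J))\cup\{\beta(d)\}$ is satisfiable. Every label occurs at some node. So line 13 passes everywhere if and only if
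$$J=\mathrm{Jus}(\mathrm{Gen}(J)).\tag{2}$$

Runs therefore correspond bijectively to the sets $J$ that satisfy (2). By Lemma 1, the output of the run for $J$ is $\mathrm{Gen}(J)$. By Definition 1, the maps $\mathrm{Gen}$ and $\mathrm{Jus}$ are mutually inverse bijections between these sets $J$ and the stable default sets. This proves the first assertion.

By induction from the leaves, a row belongs to $\tau_t$ exactly when it extends to a choice of rows on the subtree rooted at $t$ for which Replay accepts at every node of that subtree. At the root, this gives the second assertion. ∎

## B Proof of Runtime Guarantees

*Proof of Theorem 2.* *The decomposition.* Each formula has at most $k$ variables, so $S(D)$ has $O(kn)$ edges. Bodlaender's algorithm [3] finds a TD of minimum width in time $2^{O(k^3)}n$, which is within our bound. We contract tree edges between nested bags and then copy nodes that have more than two children. This gives a TD with $O(n)$ nodes and at most two children per node.

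To place a label, take for each vertex of the corresponding clique the topmost node containing it, and choose the deepest of these nodes. All of them are ancestors of a node containing the whole clique. By connectedness, the deepest one also contains the whole clique.

*The tables.* The domain of a transcript has $r\le z+1$ members. The transcript is determined by $r$ and, for each mark of $Z_t$, two pieces of data: the first $j$, if any, with the mark in $A_j$, and the first $j$, if any, with the mark in $\sigma(A_j)$. The number of rows at a node is therefore at most
$$\rho=2^{k+1}(z+1)(z+2)^{2z}=2^{O(k2^k)},$$
and the rows can be listed in time $\rho^{O(1)}$.

We compute the truth table of each formula at its labeled node in total time $2^{O(k)}n$. A call of Replay has at most $2z$ rounds that enlarge $M$ and at most $z+1$ other rounds. It thus takes time $z^{O(1)}(1+|\delta(t)|)$. There are at most $\rho^3$ calls per node, and $\sum_t|\delta(t)|=3|D|$. So DP runs in time $\rho^{O(1)}n=2^{O(k2^k)}n$.

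*Part 1.* By Theorem 1, the root table decides Ext. Following origins downwards from any root row yields a run, and hence a stable default set.

*Part 2.* For $u\in\tau_t$ compute
$$\mathrm{cnt}(t,u)=\sum_{\text{origins }(u_c)\text{ of }u}\ \prod_c\mathrm{cnt}(c,u_c).$$
This counts the accepted choices of rows on the subtree rooted at $t$ that have row $u$ at $t$. By Theorem 1, the sum over the root table is the number of stable default sets.

If the subtree has $n_t$ nodes, then $\mathrm{cnt}(t,u)\le\rho^{n_t}$. With schoolbook arithmetic, the work at $t$ is $\rho^{O(1)}n_t$, plus $\rho^{O(1)}n_cn_{c'}$ if $t$ has two children $c,c'$. Every pair of nodes has one lowest common ancestor, so the products $n_cn_{c'}$ sum to at most $|T|^2$. Also $\sum_tn_t\le|T|^2$. The total time is $\rho^{O(1)}n^2$.

*Part 3.* Keep the root table and the origins of each row in linked lists. A run is described uniquely by a pointer to its root row, followed by one pointer per node in pre-order. The pointer for $t$ selects an origin of the row at $t$, and that row is fixed by the earlier pointers.

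Every stored row has an origin, and every origin consists of stored rows. Hence every initial sequence of pointers can be completed. To obtain the lexicographically next run, advance the last pointer that is not at the end of its list. Then reset the later pointers, in order, to the heads of their respective lists.

This takes time $O(|T|)$. The stored outputs of a run are disjoint, so printing them takes time $O(|T|+|D|)$. By Theorem 1, each stable default set is printed exactly once. ∎

*Proof of Corollary 1.* We use the standard Tseitin translation. Put $v_x=x$ for each variable $x$. For each other subformula $g=\circ(g_1,\dots,g_j)$, where $j\le2$, introduce a variable $v_g$ and a default
$$d_g=\frac{\top:\top}{v_g\leftrightarrow\circ(v_{g_1},\dots,v_{g_j})}.$$
Let $\Delta$ be the set of these defaults. For $d\in D$ let $d'=\frac{v_{\alpha(d)}\,:\,v_{\beta(d)}}{v_{\gamma(d)}}$, and write $S'=\{d'\mid d\in S\}$. The theory $D'\cup\Delta$ has size $O(n)$.

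Every assignment to the original variables extends uniquely to a model of $E(\Delta)$, and in that model $v_g$ has the value of $g$. Hence, for all $J\subseteq D$ and all $S\subseteq D$ with $E(S)$ satisfiable,
$$\mathrm{Gen}(J'\cup\Delta)=\mathrm{Gen}(J)'\cup\Delta,\qquad \mathrm{Jus}(S'\cup\Delta)=\mathrm{Jus}(S)'\cup\Delta.$$
A stable default set of the new theory has satisfiable conclusions and therefore contains $\Delta$. So its stable default sets are exactly the sets $S'\cup\Delta$ with $S$ stable in $D$.

Take a TD of the formula graph of width at most $k$. In each bag, replace $d$ by $d'$ and each non-variable subformula $g$ by $d_g,v_g,v_{g_1},\dots,v_{g_j}$. All edges of $S(D'\cup\Delta)$ are then covered.

The variable $v_g$ now occurs where $g$ occurred, and where a formula with immediate subformula $g$ occurred. Each such formula shared a bag with $g$, so these nodes are connected. We have obtained a TD of width at most $4k+3$, and Theorem 2 applies. ∎

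## C Proof of the Reductions

*Proof of Lemma 2.* Give the vertices $x$ of $H$ distinct names $x_1\dots x_\ell\in[\ell]^\ell$. Let
$$U=\{w_0,\dots,w_\ell\}\cup\{u_{a,h}\mid a\in[\kappa],\ h\in[\ell]\}.$$
Then $|U|\le2\kappa\ell$.

For $a\in[\kappa]$ and a vertex $x$ of $H$, let $P(a,x)$ consist of the path $w_0\to w_1\to\dots\to w_\ell$ and the arcs
$$w_{x_h-1}\to u_{a,h}\to w_{x_h}\qquad(h\in[\ell]).$$
Create one group for each pair $a<a'$ in $[\kappa]$. It contains the digraph $P(a,x)\cup P(a',x')$ for every ordered pair $(x,x')$ of adjacent vertices.

If $x^1,\dots,x^\kappa$ form a clique, select $P(a,x^a)\cup P(a',x^{a'})$ from each group. Place $w_j$ at position $j$ and $u_{a,h}$ at position $x^a_h-\frac12$. Every selected arc increases the position, so the union is acyclic.

Conversely, suppose that a selection uses both $P(a,x)$ and $P(a,\tilde x)$ with $x\ne\tilde x$. At some position $h$, the two names have different digits $j<j'$. The union then contains the cycle
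$$u_{a,h}\to w_j\to\dots\to w_{j'-1}\to u_{a,h}.$$
A solution therefore uses exactly one vertex $x^a$ for each $a$. Since it meets every group, these vertices are pairwise adjacent. ∎

*Proof of Lemma 3.* *Construction.* Let $b=\lceil\log|U|\rceil$. We use the variables
$$y_1,\dots,y_b,\qquad p_0,\dots,p_m,\qquad c_1,\dots,c_m,\qquad o_1,\dots,o_r.$$
Give each $v\in U$ its own assignment to $y_1,\dots,y_b$, and let $\mathrm{addr}(v)$ be the conjunction of literals that describes it. For $0\le g\le m$, let $\langle v,g\rangle$ denote the formula $\mathrm{addr}(v)\to p_g$. In this way, the single variable $p_g$ carries $|U|$ independent statements.

The theory $D$ has the following defaults, for all $v\in U$, $g\in[m]$ and $j\in[r]$:

$$\frac{\top:c_g}{c_g\wedge o_{i(g)}},\qquad\frac{\top:\neg c_g}{\neg c_g},\tag{D1}$$

$$\frac{\top:\top}{\langle v,0\rangle},\tag{D2}$$

$$\frac{\langle v,g-1\rangle\wedge\neg c_g\;:\;\top}{\langle v,g\rangle},\tag{D3}$$

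$$\frac{\langle v,g-1\rangle\wedge\bigwedge_{(u,v)\in G_g}\langle u,m\rangle\;:\;\top}{\langle v,g\rangle},\tag{D4}$$

$$\frac{\top:\neg o_j}{\bot},\qquad\frac{\top:\neg\langle v,m\rangle}{\bot}.\tag{D5}$$

Informally, each vertex has to pass the stages $1,\dots,m$. It can pass a selected stage $g$ only after its predecessors in $G_g$ have passed all stages. The construction takes polynomial time.

*Width.* For $g\in[m]$ let
$$B_g=\{y_1,\dots,y_b,\ p_{g-1},\ p_g,\ p_m,\ c_g,\ o_{i(g)}\}.$$
Every variable occurs in consecutive sets $B_g$. For $o_j$, this holds because $i$ is nondecreasing. Every default has all of its variables in some $B_g$, and we assign it to one such $g$.

After each $B_g$ in the sequence $B_1,\dots,B_m$, insert a bag $B_g\cup\{d\}$ for every default $d$ assigned to $g$. The result is a path decomposition of $S(D)$ whose bags have size at most $b+6$.

*Independence.* Call the formulas $c_g$, $\neg c_g$, $o_j$ and $\langle v,g\rangle$ *basic*. Let $\Phi$ be a set of basic formulas that contains no pair $c_g,\neg c_g$. We claim:

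> (∗) $\Phi$ is satisfiable, and it entails a basic formula only if it contains it.

To satisfy $\Phi$, make all $p_g$ and $o_j$ true and set the variables $c_g$ as $\Phi$ requires. A basic literal outside $\Phi$ can be made false without violating $\Phi$. If $\langle v,g\rangle\notin\Phi$, set the variables $y_1,\dots,y_b$ to the address of $v$ and make $p_g$ false. This falsifies $\langle v,g\rangle$ and no other formula $\langle u,g'\rangle$. This proves (∗).

*From a solution to a stable default set.* Let $C$ be a solution. Let $J$ consist of all defaults (D2)–(D4), the first default of (D1) for $g\in C$, and the second default of (D1) for $g\notin C$. Put $S=\mathrm{Gen}(J)$.

Since $S\subseteq J$, the set $E(S)$ is satisfiable by (∗). The chosen defaults of (D1) belong to $S$. Hence $E(S)$ entails $c_g$ for $g\in C$, entails $\neg c_g$ for $g\notin C$, and entails every $o_j$.

We show that $\langle v,m\rangle\in E(S)$ for all $v$, by induction along a topological order of $\bigcup_{g\in C}G_g$. Suppose that this holds for all predecessors of $v$. Then $\langle v,0\rangle,\dots,\langle v,m\rangle$ are obtained in turn, using (D2) at the start, (D3) for $g\notin C$, and (D4) for $g\in C$.

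Thus $E(S)$ refutes the justifications of all defaults outside $J$, and it is consistent with the justifications of all defaults in $J$. So $\mathrm{Jus}(S)=J$, and $S$ is stable.

*From a stable default set to a solution.* Let $S$ be stable. As $E(S)$ is satisfiable, $S$ contains no default of (D5). Let $\Phi$ be the set of basic formulas that occur as conjuncts of the conclusions of $S$. It is equivalent to $E(S)$, and (∗) applies to it and to its subsets. Put $C=\{g\mid c_g\in\Phi\}$.

The defaults of (D5) have prerequisite $\top$ and lie outside $S$, so they lie outside $\mathrm{Jus}(S)$. Hence $\Phi$ entails every $o_j$ and every $\langle v,m\rangle$. By (∗), it contains them. Only the first default of (D1) concludes $o_j$, so $i(C)=[r]$.

Since $S=\mathrm{Gen}(\mathrm{Jus}(S))$, we can list $S$ so that each prerequisite follows from earlier conclusions. By (∗), each basic conjunct of a prerequisite is then a conjunct of an earlier conclusion. Let $\pi(v,g)$ be the first position in this list whose default concludes $\langle v,g\rangle$. By downward induction from $g=m$, all of these positions exist and
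$$\pi(v,0)<\pi(v,1)<\dots<\pi(v,m).$$

Let $g\in C$ and $(u,v)\in G_g$. Since $\neg c_g\notin\Phi$, the default at position $\pi(v,g)$ is of type (D4). Therefore
$$\pi(u,m)<\pi(v,g)\le\pi(v,m).$$
So $\pi(\cdot,m)$ strictly increases along every arc of $\bigcup_{g\in C}G_g$, and this union is acyclic. ∎
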